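\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\rev{rev}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\coker{coker}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\col}[1]{{#1}^{\text{col}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}

\title{Short proofs for dual pencils and M\"oller--Stetter linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Poloni's paper on duality of matrix pencils. The first theorem builds a strong linearization of a regular matrix polynomial from the left null space of its stacked coefficients. We prove it by computing one quotient module in two ways. The argument needs no companion form and no duality, and it applies to every square matrix polynomial whose stacked coefficients have full column rank.

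The second theorem says that a regular pencil is strictly equivalent to its left duals of the same size. We deduce it from a single identity, with no auxiliary lemma. Finally, we extend this identity to regular polynomials of any degree, and so obtain the unimodular factors of the linearization explicitly.
\end{abstract}

\section{Introduction}
Polynomial eigenvalue problems are usually solved through a larger problem of degree one. Let $A(x)=\sum_{i=0}^d A_ix^i\in\CC^{n,n}[x]$, with $d\geq1$. A pencil $L(x)\in\CC^{dn,dn}[x]$ is a \emph{linearization} of $A(x)$ when
\begin{equation}\label{deflin}
 L(x)=E(x)\diag(A(x),I_{(d-1)n})F(x)
\end{equation}
for some \emph{unimodular} $E(x)$ and $F(x)$, that is, matrix polynomials with nonzero constant determinant \cite{GLR}. It is a \emph{strong} linearization when, in addition, $\rev L(x):=xL(1/x)$ is a linearization of $\rev A(x):=x^dA(1/x)$.

Guided by the M\"oller--Stetter method for polynomial systems, Poloni \cite[Theorem~4]{Pol} showed that the left null space of the stacked coefficients of a regular $A(x)$ gives a strong linearization. He derived this from a duality theorem \cite[Theorem~5]{Pol}: if two pencils $L_0-xL_1$ and $M_0-xM_1$ of the same size satisfy $M_1L_0=M_0L_1$, the first is regular, and $\m{M_0&M_1}$ has full row rank, then they are strictly equivalent. We know of the following approaches to these results.
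\begin{description}
\item[Basis completion and Schur complements] \cite{Pol} The coefficients of the two pencils are completed to mutually inverse matrices of twice the size. A unitary transformation and a Schur complement argument show that the dual is regular, and an intertwining identity then gives the equivalence. The new pencil is recognized as a dual of a companion form, whose strong linearization property is taken as known.
\item[Kronecker forms] \cite{NP} Noferini and Poloni, who trace dual pencils back to Kublanovskaya, base their treatment on a complete description of the Kronecker form of a dual. This also covers singular pencils and their minimal bases.
\item[Linear relations] \cite{BB,GT} A pencil and its dual describe the same subspace, one as a range and the other as a kernel. Gernandt and Trunk \cite[Proposition~2.1 and Lemma~3.1]{GT} express both descriptions through a resolvent. Their formulas provide one particular dual of a regular pencil, to which the others can then be compared.
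\end{description}

In this note we prove each of the two theorems directly and independently of the other. The linearization theorem holds because the pencil and the polynomial present the same module (Section~\ref{sec:lin}). The duality theorem follows from the intertwining identity alone, because that identity already forces its factors to be invertible (Section~\ref{sec:dual}). The only result that we quote is the Smith form, in the first of these proofs. Section~\ref{sec:explicit}, which is not needed for the previous two, shows that under the hypotheses of \cite{Pol} even this can be replaced by a formula. Our contribution is the proofs; the origin of their ingredients is discussed in Section~\ref{sec:rel}.

\section{Basics}
We write $R:=\CC[x]$. The integer $d$ is part of the data of $A(x)$, and $A_d=0$ is allowed. In particular, the same $d$ is used for $A$ and for $\rev A$. A square matrix polynomial is \emph{regular} if its determinant is not the zero polynomial. We set
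\[
 \col{A}:=\m{A_0\\ \vdots\\ A_d},\qquad
 S_0:=\m{0_{n,dn}\\ I_{dn}},\qquad
 S_1:=\m{I_{dn}\\ 0_{n,dn}}.
\]
If $A$ is regular, then $\col{A}$ has full column rank, since $\col{A}u=0$ implies $A(x)u=0$.

Matrices $P,Q\in R^{N,N}$ are \emph{equivalent} if $P=EQF$ with $E,F$ unimodular, and \emph{strictly equivalent} if $E,F$ can be taken constant (the term used in \cite{Pol} is ``strongly equivalent''). Constant factors are unaffected by reversal, so strict equivalence preserves both linearizations and strong linearizations.

The \emph{cokernel} of $P\in R^{N,N}$ is the $R$-module $\coker P:=R^N/PR^N$. We use the existence and uniqueness of the Smith form in the following textbook version.

\begin{theorem}[Smith form {\cite[Sections~3.7--3.9]{Jac}}]\label{thm:smith}
Two matrices in $R^{N,N}$ with isomorphic cokernels are equivalent.
\end{theorem}
Indeed, the cokernel determines the diagonal entries of the Smith form other than $1$, zeros included, and $N$ then determines the number of ones.

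\section{Polynomial modules and the M\"oller--Stetter linearization}\label{sec:lin}
We recall the construction of \cite{Pol}. Let $\CC^n_k[\lambda,\mu]$ be the space of homogeneous polynomials of degree $k$ with coefficients in $\CC^n$. We identify $A(x)$ with $A(\lambda,\mu):=\sum_iA_i\lambda^i\mu^{d-i}$, and similarly for pencils. Put $(A):=A(\lambda,\mu)\CC^n$, and let
\[
 \bar M_\lambda,\bar M_\mu:\CC^n_{d-1}[\lambda,\mu]\to\CC^n_d[\lambda,\mu]/(A)
\]
be multiplication by $\lambda$ and by $\mu$, followed by the quotient map. The next result is \cite[Theorem~4]{Pol}, except that Part~2 is stated there only for regular $A$.

\begin{theorem}\label{thm:lin}
Suppose that $\col{A}$ has full column rank, that is, $\dim(A)=n$. Let $W\in\CC^{dn,(d+1)n}$ have full row rank and satisfy $W\col{A}=0$. Then:
\begin{enumerate}
\item $W_0:=WS_0$ and $W_1:=WS_1$ represent $\bar M_\lambda$ and $\bar M_\mu$ in suitable bases;
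\item $\cW(x):=W_0-xW_1$ is a strong linearization of $A(x)$, and so is the matrix of $\mu\bar M_\lambda-\lambda\bar M_\mu$ in any pair of bases.
\end{enumerate}
\end{theorem}

It helps to write block vectors as polynomials in a second variable $t$. We identify the vector with blocks $f_0,\dots,f_k\in R^n$ with $f(t)=\sum_if_it^i$, and write $\cP_k=R^{(k+1)n}$ for the module of these polynomials, with $\cP_{-1}=0$. In this notation $S_0p=tp$ and $S_1p=p$, so
\begin{equation}\label{dict}
 \col{A}u=A(t)u,\qquad \cW(x)p=W\bigl((t-x)p\bigr)
 \qquad(u\in R^n,\ p\in\cP_{d-1}).
\end{equation}

\begin{proof}
\emph{Part 1.} Order the monomials by increasing powers of $\lambda$. Then $(A)$ is the range of $\col{A}$, and the multiplications by $\lambda$ and $\mu$ are $S_0$ and $S_1$. The kernel of $W$ contains $(A)$ and has dimension $n$, so it equals $(A)$. Hence $W$ induces an isomorphism $\CC^n_d[\lambda,\mu]/(A)\to\CC^{dn}$, which we take as the coordinates on the quotient.

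\emph{Part 2.} Consider two surjective $R$-linear maps on $\cP_d$:
\begin{align*}
 \cP_d&\to R^{dn}, & f&\mapsto Wf, & &\text{with kernel } U:=A(t)R^n,\\
 \cP_d&\to R^{n}, & f&\mapsto f(x), & &\text{with kernel } V:=(t-x)\cP_{d-1}.
\end{align*}
The first line holds because the constant matrix $W$ acts on each power of $x$ separately, and the second by division by $t-x$. By \eqref{dict}, the first map sends $V$ onto $\cW(x)R^{dn}$. The second sends $U$ onto $A(x)R^n$. Therefore
\begin{equation}\label{twoways}
 \coker\cW(x)\;\cong\;\cP_d/(U+V)\;\cong\;\coker A(x).
\end{equation}
Adding an identity block to $A(x)$ does not change its cokernel, so Theorem~\ref{thm:smith} shows that $\cW(x)$ is a linearization.

Strongness follows by symmetry. Let $J_k$ reverse the order of $k$ blocks of size $n$. Then $\col{(\rev A)}=J_{d+1}\col{A}$, so what we have just proved applies to $\rev A$ and $WJ_{d+1}$. The resulting linearization of $\rev A$ is
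\begin{equation}\label{flip}
 WJ_{d+1}(S_0-xS_1)=W(S_1-xS_0)J_d=-\bigl(\rev\cW(x)\bigr)J_d.
\end{equation}
Hence $\rev\cW(x)$ is one as well. Finally, a change of bases is a strict equivalence.
\end{proof}

\section{Dual linearizations}\label{sec:dual}
We turn to \cite[Theorem~5]{Pol}. Nothing from the previous section is needed.

\begin{theorem}[Left duality]\label{thm:dual}
Let $L(x)=L_0-xL_1$ and $M(x)=M_0-xM_1$ be $N\times N$ pencils, with $L$ regular. Suppose that
\begin{enumerate}
\item $M_1L_0=M_0L_1$;
\item $\m{M_0&M_1}$ has rank $N$.
\end{enumerate}
Then $M$ is strictly equivalent to $L$. Consequently, $M$ is a (strong) linearization of a matrix polynomial whenever $L$ is.
\end{theorem}
\begin{proof}
Choose $a\in\CC$ with $L(a)$ invertible. Since
\[
 M(a)L(x)-M(x)L(a)=(x-a)(M_1L_0-M_0L_1)=0,
\]
we have
\begin{equation}\label{conj}
 M(x)=M(a)\,L(x)\,L(a)^{-1}.
\end{equation}
If $y^*M(a)=0$, then \eqref{conj} gives $y^*M(x)=0$ for all $x$. Thus $y^*\m{M_0&M_1}=0$, and $y=0$. So $M(a)$ is invertible, and \eqref{conj} is a strict equivalence.
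\end{proof}

Transposing both pencils gives \cite[Corollary~6]{Pol}.
\begin{corollary}[Right duality]
Theorem~\ref{thm:dual} remains true if conditions 1 and 2 are replaced by $L_0M_1=L_1M_0$ and $\operatorname{rank}\m{M_0\\M_1}=N$.
\end{corollary}

\begin{example}
Regularity, which played no role in Theorem~\ref{thm:lin}, cannot be dropped from Theorem~\ref{thm:dual}. The pencils
\[
 L(x)=\m{1&x\\0&0},\qquad M(x)=\m{0&-x\\0&1}
\]
satisfy conditions 1 and 2. They are not strictly equivalent, since only $M$ has a nonzero constant right null vector.
\end{example}

\section{Constructing the unimodular factors}\label{sec:explicit}
For regular $A$, formula \eqref{conj} extends to every degree and exhibits the factors in \eqref{deflin}. Choose $a\in\CC$ with $A(a)$ invertible, and form the B\'ezoutian
\[
 B(t):=\frac{(t-a)A(x)-(x-a)A(t)}{t-x}.
\]
The numerator vanishes at $t=x$, so $B$ is a polynomial in $t$ of degree at most $d-1$, with coefficients in $R^{n,n}$. Moreover, $B(a)=A(a)$. Let $T(x),H(x)\in R^{dn,dn}$ be the matrices of the maps $R^n\times\cP_{d-2}\to\cP_{d-1}$ given by
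\[
 T(x)\m{u\\p}:=u+(t-x)p,\qquad H(x)\m{u\\p}:=B(t)u+(t-a)p.
\]

\begin{theorem}\label{thm:explicit}
In the setting of Theorem~\ref{thm:lin}, let $A(a)$ be invertible. Then $\cW(a)$ is invertible, $T(x)$ and $H(x)$ are unimodular, and
\begin{equation}\label{explicit}
 \cW(x)=\cW(a)\,T(x)\,\diag(A(x),I_{(d-1)n})\,H(x)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
If $\cW(a)p=0$ with $p\in\CC^{dn}$, then $(t-a)p\in\ker W$, so $(t-a)p=A(t)u$ for some $u\in\CC^n$. Setting $t=a$ gives $u=0$, and hence $p=0$.

For each $f\in\cP_{d-1}$, the equation $f=B(t)u+(t-a)p$ has exactly one solution: setting $t=a$ forces $u=A(a)^{-1}f(a)$, and then $p=(f-Bu)/(t-a)\in\cP_{d-2}$. So $H(x)$ is invertible over $R$, that is, unimodular. The same holds for $T(x)$, with $u=f(x)$ and $p=(f-u)/(t-x)$.

Finally, by \eqref{dict} and because $W$ annihilates $A(t)R^n$,
\begin{align*}
 \cW(x)H(x)\m{u\\p}
 &=W\bigl((t-a)A(x)u-(x-a)A(t)u+(t-a)(t-x)p\bigr)\\
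 &=\cW(a)\bigl(A(x)u+(t-x)p\bigr)
 =\cW(a)T(x)\m{A(x)u\\p}.\qedhere
\end{align*}
\end{proof}

The reversal of a regular polynomial is regular. Hence \eqref{explicit} and \eqref{flip} prove Part~2 of Theorem~\ref{thm:lin} for regular $A$, which is the full statement of \cite{Pol}, without using Theorem~\ref{thm:smith}.

\begin{example}
In the setting of Theorem~\ref{thm:dual}, take $d=1$, $A=L$ and $W=\m{M_1&M_0}$. Then $W\col{A}=M_1L_0-M_0L_1=0$, and we find $\cW=M$, $T=I$ and $H=L(a)$. Thus \eqref{explicit} reduces to \eqref{conj}: duality is the degree-one case of Theorem~\ref{thm:explicit}.
\end{example}

\section{Relationship with other known proofs}\label{sec:rel}
\subsection{Duality}
The identity $M(a)L(x)=M(x)L(a)$ is Poloni's \cite{Pol}. There it is the last step, taken after the invertibility of $M(a)$ has been established separately. What we add is that the identity implies this invertibility. This removes the basis completion lemma, the $2N\times2N$ matrices, the unitary transformation and the Schur complement, and introduces no tool in their place. Nor do we need a canonical form, or a particular dual with which to compare $M$.

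\subsection{Linearization}
The proof in \cite{Pol} goes from the polynomial to its companion form, and from there to $\cW$ by duality. It therefore rests on two theorems and a block computation linking them. The isomorphism \eqref{twoways} replaces all three, and needs no point at which $A$ is invertible. We do not claim the singular case as a new result. Singular pencils are covered by the theory of \cite{NP}, which also describes their minimal bases, as our argument does not.

The ingredients of \eqref{twoways} are standard. Studying a polynomial matrix through its cokernel is the method of Fuhrmann's polynomial models \cite{Fuh}, and exchanging the order of two quotients is the third isomorphism theorem. Multiplication by $t-x$ and evaluation at $t=x$ are, up to ordering, sign and transposition, the dual minimal bases behind block Kronecker linearizations \cite{DLPV}. The use of a second variable and of B\'ezoutians to shorten proofs about linearizations follows Nakatsukasa, Noferini and Townsend \cite{NNT}, who applied it to the spaces $\mathbb{L}_1$, $\mathbb{L}_2$ and $\mathbb{DL}$. Up to sign, $B$ is the matrix B\'ezoutian of Lerer and Tismenetsky \cite{LT} for the pair $A(x)$, $(x-a)I$.

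\end{document}
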